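\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Xs}{\mathbb{X}^*}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large\bf Worst-Case Error-Bound Exponents for\\ Binary Triple Decomposition}
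\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic convergence of the Levenberg--Marquardt (LM) method of Chen, Yan, and Zheng rests on a linear residual error bound, which holds at every root when the triple size is $R=1$. We quantify how far this bound can fail for large $R$, even with no missing entries. Let $\kappa^*(R)$ be the worst exponent in the local inequality $\|G(\xv)\|\ge c\dist(\xv,\Xs)^\kappa$, over all roots of all fully observed sign tensors. We prove
\[
 2^{c_1R^4/\log R}\le\kappa^*(R)\le2^{24R^4}
\]
for an absolute constant $c_1>0$ and all sufficiently large $R$. The lower bound embeds matrix equations of order proportional to $R^2$ in the residual and applies a theorem of Pierre on finite automata. For large $R$ we also construct sign tensors of triple rank exactly $R$, with a decomposition unique up to changes of basis, whose exponent is $2^{\Omega(R)}$ at every root. Along a curve of starting points approaching each constructed root, an exact LM step with any damping removes at most a fraction $1/\kappa+o(1)$ of the distance to the root set.
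\end{abstract}

\section{Introduction}

The triple decomposition of Qi et al.\ \cite{QCBZ21} writes each entry of a third-order tensor as the trace of a product of three $R\times R$ matrices. It is thus a tensor ring with three cores and equal bond dimensions. Chen et al.\ \cite{CYZ26} fit this representation to binary labels with a penalized logistic loss and a structured Levenberg--Marquardt (LM) method. They prove local quadratic convergence when the component residual $G$ bounds the distance to its zero set linearly. For $R=1$, they show that this hypothesis holds at every root of every realizable instance. For $R=2$, they verify it in one fully observed example. We ask what can replace their rank-one certificate for general $R$.

Error bounds govern the local behavior of LM methods at nonisolated solutions. Yamashita and Fukushima \cite{YF01} and Fan and Yuan \cite{FY05} derive quadratic rates from a linear bound. Ahookhosh et al.\ \cite{AAFV19} analyze the method under a H\"older bound, in which the distance is raised to a power $\kappa$. Every polynomial system satisfies such a bound, and Kurdyka and Spodzieja \cite{KS14} estimate $\kappa$ by an exponential function of the number of variables. Chains of repeated powers show that exponential growth occurs for unstructured systems; see, for instance, Koll\'ar \cite{Kollar99}.

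Factorization models can be far better behaved. Josz and Ouyang \cite{JO26} compute Kurdyka--\L ojasiewicz exponents for matrix factorization. Elhishi et al.\ \cite{ERA26} obtain sharp worst-case exponents for deep matrix factorization, which depend only on the number of factors. In particular, the exponent for a product of three matrices is bounded independently of their sizes. For the triple product, the convergence rates in \cite{QCBZ21} involve an unspecified exponent, and we know of no earlier lower bound that grows with $R$. We show that this product is almost as singular as an arbitrary cubic system in $R^4$ variables, even for fully observed $\pm1$ data.

The construction draws on several earlier ideas. Shitov \cite{Shitov16} encodes polynomial equations in rank-three matrix completion, and our block encoding is a matrix-valued variant of his. Shitov \cite{Shitov16} and Schaefer and \v Stefankovi\v c \cite{SS16} also encode such equations in canonical polyadic rank. Those reductions concern solvability and solution sets, whereas we must preserve the size of the residual near a solution. To fix the factors, we use a partial matrix multiplication tensor \cite{Schonhage81}; our global rigidity argument is in the spirit of de Groote's description of the symmetries of matrix multiplication \cite{deGroote78}. The high order of vanishing comes from the generating series of Chomsky and Sch\"utzenberger \cite{CS63} and a theorem of Pierre \cite{Pierre92} on the rational index \cite{BCN81} of context-free languages.

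We prove three results.
\begin{enumerate}
\item For large $R$, the worst exponent over all roots of fully observed sign tensors lies between $2^{c_1R^4/\log R}$ and $2^{24R^4}$ (Theorem~\ref{thm:main}). Its logarithm is therefore determined up to a factor $\Oc(\log R)$.
\item For large $R$, some fully observed sign tensor of triple rank exactly $R$ has a single orbit of roots, all with exponent $2^{\Omega(R)}$ (Theorem~\ref{thm:every}). Full observation, correct rank, and uniqueness together do not yield a linear error bound at any root.
\item From suitable starting points near these roots, exact LM steps make little progress for every choice of damping. For each fixed damping exponent $\delta<2$, we also bound from below the number of trust-region iterations needed to halve the error (Theorem~\ref{thm:LM}).
\end{enumerate}

Section~\ref{sec:model} defines the model and the exponent. Section~\ref{sec:construction} builds sign tensors with prescribed residuals, and Section~\ref{sec:exponents} uses them to prove the exponent bounds. Section~\ref{sec:LM} treats the LM method, and Section~\ref{sec:conclusion} lists what remains open.

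\section{Binary triple model and error-bound exponents}\label{sec:model}

\subsection{Fully observed model}

We write $[n]=\{1,\ldots,n\}$. The symbols $E$, $e_s$, and $\mathbf 1$ denote an identity matrix, a standard unit vector, and the all-ones vector. Norms and inner products of arrays are Euclidean, and $\asymp$ means equality up to positive constant factors.

The factor vector $\xv$ collects real $R\times R$ matrices $A_i$, $B_j$, $C_l$, one for each index of the three modes. The triple product is
\[
 \theta_{ijl}(\xv)=\tr(B_jA_iC_l^T).
\]
The least $R$ for which a tensor has this form is its triple rank. The product is invariant under the \emph{gauge transformations}
\begin{equation}\label{eq:gauge}
 (A_i,B_j,C_l)\mapsto(g_1A_ig_2^T,\ g_3B_jg_1^{-1},\ g_3^{-T}C_lg_2^{-1}),
 \qquad g_1,g_2,g_3\in\mathrm{GL}_R(\REAL).
\end{equation}

Let $\Sc=(s_\nu)$ be a tensor of signs, where $\nu$ runs over all triples $(i,j,l)$. Fix a smooth loss $\ell$ with $\ell''>0$ and a minimizer $t_0>0$. The logistic--LSE loss used for classification in \cite{CYZ26} has these properties, as does $(t-1)^2/2$. Set
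\[
 F=\sum_\nu\ell(s_\nu\theta_\nu),\qquad
 G=\bigl(s_\nu\ell'(s_\nu\theta_\nu)\bigr)_\nu,\qquad
 H=\diag\bigl(\ell''(s_\nu\theta_\nu)\bigr),\qquad J=\D\theta.
\]
With $\eta=t_0\Sc$, the root set is $\Xs=\{G=0\}=\{\theta=\eta\}$. Put $F^*=\sum_\nu\ell(t_0)$. On any set where $\theta$ is bounded, Taylor's formula gives
\begin{equation}\label{eq:equiv}
 \|G\|\asymp\|\theta-\eta\|,\qquad F-F^*\asymp\|\theta-\eta\|^2.
\end{equation}

\subsection{Exponents and valleys}

\begin{definition}[Error-bound exponent]
For $\xv^*\in\Xs$, let $\kappa(\xv^*)$ be the infimum of all $\kappa\ge1$ such that
\[
 \|G(\xv)\|\ge c\,\dist(\xv,\Xs)^\kappa
\]
for some $c>0$ and all $\xv$ near $\xv^*$. Let $\kappa^*(R)$ be the supremum of $\kappa(\xv^*)$ over fully observed sign tensors of all sizes and over all their roots with $R\times R$ factors.
\end{definition}

The convergence theorem \cite[Theorem~4.3]{CYZ26} assumes this inequality with $\kappa=1$, and \cite[Proposition~3.3]{CYZ26} gives $\kappa^*(1)=1$. Our examples have the following local structure.

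\begin{definition}[Valley of order $\kappa$]\label{def:valley}
An analytic map $f$ has a valley of order $\kappa$ at a zero if there are analytic coordinates $(\yv,z,\omega)$ centered at that zero, with $z$ scalar, such that
\[
 \|\yv\|=\Oc(\|f(\yv,z,\omega)\|),\qquad f(0,z,\omega)=\psi(z)e_\nu.
\]
Here $\nu$ is a fixed index, $\psi$ vanishes at $0$ to order exactly $\kappa$, and $\omega$ may be absent.
\end{definition}

In this situation $f=\psi(z)e_\nu+\Oc(\|\yv\|)$, so $\|f\|\asymp\|\yv\|+|z|^\kappa$. The zero set is locally the manifold $\{\yv=0,\ z=0\}$, and the distance to it is comparable to $\|\yv\|+|z|$. By \eqref{eq:equiv}, a valley of order $\kappa$ for $\theta-\eta$ at $\xv^*$ therefore gives $\kappa(\xv^*)=\kappa$.

\section{Sign tensors with prescribed residuals}\label{sec:construction}

We first express a system of matrix equations as a block matrix with some unspecified blocks. We then make each specified block a separate slice of a tensor. Unspecified blocks receive no slice, so the tensor has no missing entries.

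\subsection{Matrix programs and block encoding}

\begin{definition}[Matrix program]
A program of length $k$ and order $n$ is a list $Y_1,\ldots,Y_k$ of $n\times n$ matrices in which each $Y_c$ is given by one of four instructions:
\begin{itemize}
\item an input, which is a free matrix;
\item a constant matrix with entries in $\{0,1\}$;
\item a sum $Y_c=-\sum_{a\in S_c}Y_a$, where $S_c\subset[c-1]$;
\item a product $Y_c=-Y_aY_b$, where $a,b<c$ and $a\ne b$.
\end{itemize}
Some of the sums are designated as outputs. We write $Z$ for the tuple of inputs and $\Fc(Z)$ for the tuple of outputs.
\end{definition}

One-term sums supply negatives and copies. Hence any fixed list of expressions formed from inputs and $0$--$1$ matrices by addition, subtraction, and multiplication is computed by a program. Its length depends neither on $n$ nor on the constant matrices.

Put $r=(k+1)n$, and let $Q_0,\ldots,Q_k\in\REAL^{r\times n}$ be the block columns of $E_r$. We form a list of $n\times r$ block rows and a list of $r\times n$ block columns. They begin with $Q_0^T,\ldots,Q_k^T$ and $Q_0,\ldots,Q_k$, respectively, and continue with
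\[
 U_a^\circ=Q_a^T-Y_aQ_0^T\quad(a\in[k]),\qquad
 V^\circ=Q_0+\sum_{a=1}^kQ_aY_a.
\]
Each sum contributes the row $U_c^+=Q_c^T+\sum_{a\in S_c}Q_a^T$. Each product $Y_c=-Y_aY_b$ contributes
\[
 U_c'=Q_a^T+Q_c^T,\qquad U_c''=Q_c^T+Y_aQ_b^T,\qquad
 V_c'=Q_0+Q_b+(Q_a-Q_c)Y_a.
\]
An $n\times n$ block of one of these matrices is \emph{variable} if its formula contains a letter $Y$. All other blocks are $0$ or $E$. Each list has at most $4k+1$ members. For an integer $m\ge4k+2$, append zero matrices to obtain lists $U_1,\ldots,U_m$ and $V_1,\ldots,V_m$.

The following row--column pairs are called \emph{structural}:
\begin{enumerate}
\item[(i)] every pair containing an appended zero matrix;
\item[(ii)] every pair $(U_p,Q_a)$ or $(Q_a^T,V_q)$ whose product extracts a nonvariable block, and $(Q_c^T,V^\circ)$ for each constant instruction;
\item[(iii)] $(U_a^\circ,V^\circ)$ for $a\in[k]$, $(U_c^+,V^\circ)$ for each sum, and, for each product $Y_c=-Y_aY_b$,
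\[
 (U_a^\circ,V_c'),\qquad(U_c',V_c'),\qquad(U_c'',V_c'),\qquad(U_c'',V^\circ).
\]
\end{enumerate}
Direct multiplication shows that all products in (iii) vanish. Thus $K_{pq}:=U_pV_q$ is a $0$--$1$ matrix independent of $Z$ for every structural pair. For each output $Y_c$, call $(Q_c^T,V^\circ)$ an \emph{output pair}. Its product is $Y_c$, and we assign it the target $K_{pq}:=0$.

Let $\Pi\subset[m]^2$ consist of the structural and output pairs. It omits at most $(4k+1)^2$ pairs and contains every $(p,m)$ and $(m,q)$.

\subsection{The tensor and its factors}

Choose integers $w\ge1$ and $R$ such that
\begin{equation}\label{eq:sizes}
 R\ge mw,\qquad h:=Rw-r-1\ge w.
\end{equation}
The first mode is indexed by $\Pi$. The other two modes share an index set, which is the disjoint union of an index $0$, the \emph{frame indices} $(s,p')\in[h]\times[m]$, the \emph{program indices} $j\in[n]$, and $R-mw$ \emph{idle indices}. Its size is at most $m(1+h+r)+R-mw\le R^2$.

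For $p\in[m]$, define vectors in $\REAL^{Rw}=\REAL\oplus\REAL^h\oplus\REAL^r$ by
\[
\begin{aligned}
 &\bv_{0,p}=\cv_{0,p}=(1,0,0),\qquad
 \bv_{(s,p'),p}=\cv_{(s,p'),p}=(0,\delta_{pp'}e_s,0),\\
 &\bv_{j,p}=(0,0,U_p^Te_j),\quad \cv_{j,p}=(0,0,V_pe_j)
 \qquad\text{for program indices }j,
\end{aligned}
\]
and set $\bv_{j,p}=\cv_{j,p}=0$ for idle $j$. Define the tensor $\Tc$ by
\[
 T_{(p,q),j,l}=
 \begin{cases}
  (K_{pq})_{jl},&\text{if $j$ and $l$ are both program indices},\\
  \bv_{j,p}^T\cv_{l,q},&\text{otherwise}.
 \end{cases}
\]
Its entries lie in $\{0,1\}$ and do not depend on $Z$. An entry is an \emph{output entry} if $(p,q)$ is an output pair and $j,l$ are both program indices.

Identify $\REAL^{Rw}$ with $\REAL^{R\times w}$ by a bijection of coordinates that sends $(0,e_s,0)$ to $e_1e_s^T$ for $s\le w$. Let $P_p\in\REAL^{R\times w}$ consist of columns $(p-1)w+1,\ldots,pw$ of $E_R$. We define the factor vector $\xi_0(Z)$ by
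\[
 A_{pq}=P_pP_q^T,\qquad B_jP_p=\bv_{j,p},\qquad C_lP_q=\cv_{l,q}.
\]
This specifies the first $mw$ columns of $B_j$ and $C_l$. The remaining columns are zero for nonidle indices. For the idle indices, labeled $u=mw+1,\ldots,R$, take $B_u=C_u=e_1e_u^T$. Since $B_{(s,p)}=C_{(s,p)}=e_1e_{(p-1)w+s}^T$ for $s\le w$, each $u\in[R]$ has a frame or idle index $j(u)$ with
\begin{equation}\label{eq:unit}
 B_{j(u)}=C_{j(u)}=e_1e_u^T.
\end{equation}
Moreover, $\tr(B_jP_pP_q^TC_l^T)=\langle B_jP_p,C_lP_q\rangle$, and therefore
\begin{equation}\label{eq:residual}
 \theta(\xi_0(Z))-\Tc=
 \begin{cases}\Fc(Z)&\text{on the output entries},\\0&\text{elsewhere}.\end{cases}
\end{equation}

Finally, define the sign tensor $\Sc$ by
\[
 s_{ijl}=1\quad\text{if $j=0$ or $l=0$},\qquad s_{ijl}=1-2T_{ijl}\quad\text{otherwise}.
\]
Let $\Sigma$ be the invertible linear substitution
\[
 A_i\mapsto t_0A_i,\qquad B_j\mapsto B_0+B_j\ \ (j\ne0),\qquad C_l\mapsto C_0-2C_l\ \ (l\ne0),
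\]
which fixes $B_0,C_0$ and commutes with \eqref{eq:gauge}. By trilinearity, $\theta(\Sigma\xv)=\widetilde\Sigma\theta(\xv)$ for an invertible linear map $\widetilde\Sigma$. We have $T_{i00}=1$ and $T_{ij0}=T_{i0l}=0$ for $j,l\ne0$. Hence $\widetilde\Sigma\Tc=t_0\Sc$, and
\begin{equation}\label{eq:sign}
 \theta(\Sigma\xv)-\eta=\widetilde\Sigma\bigl(\theta(\xv)-\Tc\bigr).
\end{equation}
On tensors supported on the output entries, $\widetilde\Sigma$ is multiplication by $-2t_0$. We put $\xi=\Sigma\xi_0$.

\subsection{A local normal form}

The next lemma shows that the inner products determine the vectors up to a change of basis and the choice of $Z$. Stating it over the dual numbers gives its linearization at the same time.

\begin{lemma}[Recovery of the program]\label{lem:recovery}
Let $\K$ be $\REAL$ or $\REAL[\epsilon]/(\epsilon^2)$. Suppose that vectors $\hat\bv_{j,p},\hat\cv_{l,q}\in\K^{Rw}$ satisfy $\hat\bv_{j,p}^T\hat\cv_{l,q}=T_{(p,q),j,l}$ at all nonoutput entries. Then there are a unique $\Upsilon\in\mathrm{GL}_{Rw}(\K)$ and a unique input $Z$ over $\K$ such that, for all indices,
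\[
 \hat\bv_{j,p}=\Upsilon\bv_{j,p}(Z),\qquad \hat\cv_{l,q}=\Upsilon^{-T}\cv_{l,q}(Z).
\]
\end{lemma}
\begin{proof}
\textit{Normalization.} Consider the labels $(0,m)$, the labels $((s,m),m)$ with $s\in[h]$, and the labels $(j,p)$ with $j$ a program index and $p\le k+1$. At these $Rw$ labels, both $\bv$ and $\cv$ run through the standard basis, and all pairs involved are structural. The corresponding hatted vectors are therefore dual bases. This determines $\Upsilon$, and after applying $\Upsilon^{-1}$ and $\Upsilon^T$ we may assume that both bases are standard. The pairs $(p,m)$ and $(m,q)$ now show that the first $1+h$ coordinates of every vector are as claimed. Call the last $r$ coordinates of a vector its tail.

\textit{Program indices.} For these indices the first $1+h$ coordinates vanish. The tails thus form block rows $\hat U_p$ and block columns $\hat V_q$ with $\hat U_p\hat V_q=K_{pq}$ for all structural pairs. By (i) and (ii), all nonvariable blocks are correct. Let $\hat Y_a$ be block $a$ of $\hat V^\circ$. The pair $(U_a^\circ,V^\circ)$ shows that block $0$ of $\hat U_a^\circ$ is $-\hat Y_a$.

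For a product instruction, the pair $(U_a^\circ,V_c')$ shows that block $a$ of $\hat V_c'$ is $\hat Y_a$. Next, $(U_c',V_c')$ shows that its block $c$ is $-\hat Y_a$. Then $(U_c'',V_c')$ shows that block $b$ of $\hat U_c''$ is $\hat Y_a$. Finally, $(U_c'',V^\circ)$ gives $\hat Y_c=-\hat Y_a\hat Y_b$. The pairs $(U_c^+,V^\circ)$ and $(Q_c^T,V^\circ)$ enforce the sums and the constants. Hence $\hat Y_a=Y_a(Z)$ for a unique $Z$, and $\hat U_p=U_p(Z)$, $\hat V_q=V_q(Z)$.

\textit{Other indices.} Let $j$ be a nonprogram index. The tail $u$ of $\hat\bv_{j,p}$ satisfies $u^TV_q=0$ for every structural pair $(p,q)$. By (i) and (ii), it vanishes outside the variable blocks of $U_p$. Only $U_a^\circ$ and $U_c''$ have a variable block, and pairing with $V^\circ$ or $V_c'$, respectively, shows that this block of $u$ is zero.

Likewise, the tail of $\hat\cv_{j,q}$ vanishes outside the variable blocks of $V_q$, and in particular in block $0$. For $V^\circ$, the rows $U_a^\circ$ eliminate all remaining blocks. For $V_c'$, the row $U_a^\circ$ eliminates block $a$, and then $U_c'$ eliminates block $c$. All these tails are therefore zero, as required.
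\end{proof}

\begin{theorem}[Local normal form]\label{thm:local}
Assume \eqref{eq:sizes}, and let $\Fc(Z^*)=0$. Then $\xi(Z^*)$ is a root for $\Sc$. Near this root there are analytic coordinates $(\yv,Z,\omega)$, in which it equals $(0,Z^*,0)$, such that
\[
 \|G\|\asymp\|\yv\|+\|\Fc(Z)\|.
\]
On $\{\yv=0\}$, the tensor $\theta-\eta$ equals $-2t_0\Fc(Z)$ on the output entries and vanishes elsewhere. In particular, if $\Fc$ has a valley of order $\kappa$ at $Z^*$, then so does $\theta-\eta$ at $\xi(Z^*)$ and at each of its gauge images.
\end{theorem}
\begin{proof}
By \eqref{eq:equiv} and \eqref{eq:sign}, we may work with $\theta-\Tc$ at $\xv^*=\xi_0(Z^*)$. Let $f$ collect the nonoutput components of $\theta-\Tc$.

\textit{Step 1: A family of zeros of $f$.} Start from $\xi_0(Z)$. Replace all $\bv_{j,p}$ by $\Upsilon\bv_{j,p}$ and all $\cv_{l,q}$ by $\Upsilon^{-T}\cv_{l,q}$. Change the last $R-mw$ columns of each $B_j$ and $C_l$ arbitrarily, and then apply a gauge transformation. Let $\pi$ be the analytic map from these parameters to the resulting factor vector, considered near $Z=Z^*$ with no modifications. None of the modifications changes $\theta$, so
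\begin{equation}\label{eq:pi}
 \theta\circ\pi=\theta(\xi_0(Z)),\qquad f\circ\pi=0.
\end{equation}

\textit{Step 2: The kernel of the Jacobian.} We claim that $\ker\D f(\xv^*)$ equals the range of $\D\pi$. One inclusion follows from \eqref{eq:pi}. For the other, let $(\dot A,\dot B,\dot C)$ lie in the kernel. By \eqref{eq:unit}, linearizing the entry $(i,j(u),j(v))$ gives
\[
 (\dot A_i)_{uv}+e_1^T\dot B_{j(u)}A_ie_v+e_u^TA_i\dot C_{j(v)}^Te_1=0,
 \qquad i\in\Pi,\quad u,v\in[R].
\]
Thus $\dot A_i=L_1A_i+A_iL_2^T$, where row $u$ of $L_1$ is $-e_1^T\dot B_{j(u)}$ and row $v$ of $L_2$ is $-e_1^T\dot C_{j(v)}$. These two matrices do not depend on $i$. After subtracting a tangent vector to the gauge orbit, we may assume $\dot A=0$.

The vectors $(B_j+\epsilon\dot B_j)P_p$ and $(C_l+\epsilon\dot C_l)P_q$ now satisfy the hypothesis of Lemma~\ref{lem:recovery} over the dual numbers. Uniqueness over $\REAL$ shows that the resulting parameters have the form $\Upsilon=E+\epsilon\dot\Upsilon$ and $Z=Z^*+\epsilon\dot Z$. The last $R-mw$ columns are free parameters of $\pi$. The vector therefore lies in the range of $\D\pi$.

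\textit{Step 3: Recovery of $Z$ from the factors.} For $\xv$ near $\xv^*$ and any $p,q\in[m]$, set
\[
 \hat A_{pq}=A_{pm}P_m\bigl(P_m^TA_{mm}P_m\bigr)^{-1}P_m^TA_{mq}.
\]
The inverted matrix equals $E_w$ at $\xv^*$. On the image of $\pi$, substitution gives $\hat A_{pq}=g_1P_pP_q^Tg_2^T$, whether or not $(p,q)\in\Pi$. Take $(p,q)$ to be the pair $(Q_a^T,V^\circ)$. Then $\tr(B_j\hat A_{pq}C_l^T)=(Y_a)_{jl}$ for program indices $j,l$. Applying this formula to the inputs defines an analytic map $\zeta$ near $\xv^*$ with $\zeta\circ\pi=Z$.

\textit{Step 4: Coordinates.} Let $\yv$ be a maximal family of components of $f$ with independent differentials at $\xv^*$. Locally, $\mathcal N=\{\yv=0\}$ is a manifold whose tangent space at $\xv^*$ is $\ker\D f(\xv^*)$. By Steps 1 and 2, $\pi$ is a submersion into $\mathcal N$, so it covers a neighborhood of $\xv^*$ in $\mathcal N$. By Step 3, the restriction of $\zeta$ to $\mathcal N$ is a submersion. Hence $(\yv,\zeta)$ extends to analytic coordinates $(\yv,Z,\omega)$.

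On $\mathcal N$, the residual is given by \eqref{eq:residual} and \eqref{eq:pi}. Off $\mathcal N$, it differs from this value by $\Oc(\|\yv\|)$, and it contains $\yv$ among its components. Therefore $\|\theta-\Tc\|\asymp\|\yv\|+\|\Fc(Z)\|$. Substituting valley coordinates for $Z$ proves the last assertion at $\xi(Z^*)$. It passes to gauge images because \eqref{eq:gauge} is a linear automorphism that preserves $\theta$.
\end{proof}

For a program of bounded length, one may take $m$ bounded and $w$ proportional to $R$. Condition \eqref{eq:sizes} then permits an order $n$ proportional to $R^2$. This is the source of the power $R^4$ below.

\subsection{Global rigidity}

When $w=1$ and $m=R$, the first factor spans almost all $R\times R$ matrices. This lets us describe every root.

\begin{theorem}[Description of all roots]\label{thm:global}
Put $\sigma=(4k+1)^2$, and suppose that $w=1$ and $m=R\ge(\sigma+3)(\sigma+r+1)$. Then the roots for $\Sc$ are exactly the gauge images of the points $\xi(Z)$ with $\Fc(Z)=0$. The triple rank of $\Sc$ is at least $R$.
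\end{theorem}
\begin{proof}
We again work with $\Tc$. Since $R-h=r+1$, the hypothesis implies \eqref{eq:sizes} and
\begin{equation}\label{eq:room}
 R>\sigma(\sigma+3),\qquad h>(\sigma+1)(R-h).
\end{equation}
Let $\theta(\xv)=\Tc$. The entries with two frame indices read
\[
 \tr\bigl(B_{(s,p)}A_{p'q'}C_{(t,q)}^T\bigr)=\delta_{st}\delta_{pp'}\delta_{qq'}.
\]
Thus the matrices $A_i$ are linearly independent. This argument applies to a decomposition of any size $R'$ and gives $(R')^2\ge R^2-\sigma>(R-1)^2$, which proves the rank assertion.

The span $\Mc$ of the $A_i$ has codimension at most $\sigma$ in $\REAL^{R\times R}$. Define an injective linear map $\Psi$ on $\Mc$ by $\Psi(A_{pq})=e_pe_q^T$. For $u,v\in\REAL^R$, let $\mathsf B(u)$ and $\mathsf C(v)$ be the $hR\times R$ matrices with rows $(B_{(s,p)}u)^T$ and $(C_{(t,q)}v)^T$. The frame equations become
\begin{equation}\label{eq:frame}
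 \sum_a\mathsf B(u_a)\mathsf C(v_a)^T=E_h\otimes\Psi(X)
 \qquad\text{whenever }X=\sum_au_av_a^T\in\Mc.
\end{equation}

\textit{Step 1: A product formula on large subspaces.} Call $(u_0,v_0)$ an anchor if $0\ne u_0v_0^T\in\Mc$. Its spaces are
\[
 \Uc=\{u:uv_0^T\in\Mc\},\qquad \Vc=\{v:u_0v^T\in\Mc\},
\]
each of codimension at most $\sigma$. Choose a nonzero entry $(p_0,q_0)$ of $\Psi(u_0v_0^T)$, and rescale $u_0$ so that it equals one. Define linear maps on $\Uc$ and $\Vc$ by
\[
 \varphi(u)=\Psi(uv_0^T)e_{q_0},\qquad \chi(v)=\Psi(u_0v^T)^Te_{p_0}.
\]
Let $\mathsf B_0$ consist of the $h$ rows $(s,p_0)$ of $\mathsf B(u_0)$, and let $\mathsf C_0$ consist of the $h$ rows $(t,q_0)$ of $\mathsf C(v_0)$. For $u\in\Uc$ and $v\in\Vc$, \eqref{eq:frame} gives
\[
 \mathsf B_0\mathsf C_0^T=E_h,\qquad
 \mathsf B(u)\mathsf C_0^T=E_h\otimes\varphi(u),\qquad
 \mathsf B_0\mathsf C(v)^T=E_h\otimes\chi(v)^T.
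\]
Hence $\mathsf P=E_R-\mathsf C_0^T\mathsf B_0$ is a projection of rank $R-h$.

Suppose that $X=\sum_{a=1}^{\sigma+1}u_av_a^T\in\Mc$, with all $u_a\in\Uc$ and $v_a\in\Vc$. Then
\[
 E_h\otimes\Bigl(\Psi(X)-\sum_a\varphi(u_a)\chi(v_a)^T\Bigr)
 =\sum_a\mathsf B(u_a)\,\mathsf P\,\mathsf C(v_a)^T.
\]
The rank of the left side is a multiple of $h$. By \eqref{eq:room}, the rank of the right side is less than $h$. Both sides vanish, so
\begin{equation}\label{eq:product}
 \Psi(X)=\sum_a\varphi(u_a)\chi(v_a)^T.
\end{equation}
For nonzero $u\in\Uc$, there is a nonzero $v\in\Vc$ with $uv^T\in\Mc$, because $R>2\sigma$. As $\Psi$ is injective, \eqref{eq:product} gives $\varphi(u)\ne0$. Thus $\varphi$ is injective, and so is $\chi$.

\textit{Step 2: Comparison of anchors.} Take a second anchor, with data $\Uc',\Vc',\varphi',\chi'$. For nonzero $u\in\Uc\cap\Uc'$, choose a nonzero $v\in\Vc\cap\Vc'$ with $uv^T\in\Mc$; this is possible because $R>3\sigma$. Then $\varphi(u)\chi(v)^T=\varphi'(u)\chi'(v)^T\ne0$, so $\varphi(u)$ and $\varphi'(u)$ are parallel. Injective linear maps that are parallel at every vector are proportional. Hence $\varphi$ and $\varphi'$ are proportional on $\Uc\cap\Uc'$, and the same holds for $\chi$ and $\chi'$ on $\Vc\cap\Vc'$.

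Fix a nonzero $u_*v_*^T\in\Mc$, which exists because $R>\sigma$. From now on, use only anchors with $u_*\in\Uc$ and $v_*\in\Vc$. Rescale each $\varphi$ and $\chi$ by reciprocal factors so that $\varphi(u_*)$ is the same for all anchors. By \eqref{eq:product}, $\chi(v_*)$ is then also the same. The maps of any two anchors now agree wherever both are defined.

\textit{Step 3: Extension to the whole space.} Let $u_1,\ldots,u_{\sigma+1}$ and $v_1,\ldots,v_{\sigma+1}$ be arbitrary. Choose $v_0\ne0$ such that $u_*v_0^T$ and all $u_av_0^T$ lie in $\Mc$. Then choose $u_0\ne0$ such that $u_0v_*^T$, $u_0v_0^T$, and all $u_0v_a^T$ lie in $\Mc$. Each choice imposes at most $\sigma(\sigma+3)<R$ linear conditions. The spaces of this anchor contain all the given vectors.

Consequently, $\varphi$ and $\chi$ are defined on all of $\REAL^R$. They are linear and injective, since any two vectors lie in the space of a common anchor. Viewing them as invertible matrices, we obtain $\Psi(X)=\varphi X\chi^T$ for every $X\in\Mc$ of rank at most $\sigma+1$. By Gaussian elimination, a subspace of codimension at most $\sigma$ is spanned by elements with at most $\sigma+1$ nonzero entries. The identity therefore holds on all of $\Mc$.

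\textit{Step 4: The remaining factors.} The gauge transformation with $g_1=\varphi$ and $g_2=\chi$ makes $A_{pq}=e_pe_q^T$. Lemma~\ref{lem:recovery} now applies to the columns of $B_j$ and $C_l$. Since $w=1$, its matrix $\Upsilon$ acts as the gauge matrix $g_3$. Thus $\xv$ is a gauge image of some $\xi_0(Z)$, and \eqref{eq:residual} gives $\Fc(Z)=0$. The converse also follows from \eqref{eq:residual}.
\end{proof}

\section{Worst-case residual error bounds}\label{sec:exponents}

In this section, $N$ is the $n\times n$ shift matrix: $Ne_i=e_{i+1}$ for $i<n$, and $Ne_n=0$.

\subsection{The largest exponent}

We use two published results. The first is the effective \L ojasiewicz inequality.

\begin{theorem}[Kurdyka and Spodzieja \cite{KS14}]\label{thm:KS}
Let $f$ be a real polynomial map of degree $d\ge1$ in $M$ variables. Near any zero of $f$, there is $c>0$ such that $\|f(\xv)\|\ge c\dist(\xv,f^{-1}(0))^{d(6d-3)^{M-1}}$.
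\end{theorem}

Let $\mathcal D$ be the Dyck language of correctly nested words in two pairs of brackets $a_1,\bar a_1$ and $a_2,\bar a_2$. Pierre proves that every generator of the rational cone of context-free languages has rational index $\exp\Theta(n^2/\log n)$. The language $\mathcal D$ is such a generator \cite{CS63}, and the lower bound reads as follows.

\begin{theorem}[Pierre \cite{Pierre92}]\label{thm:Pierre}
There is $c_0>0$ such that, for every sufficiently large $n$, some nondeterministic finite automaton with at most $n$ states accepts a word of $\mathcal D$ but accepts no word of $\mathcal D$ of length less than $2^{c_0n^2/\log n}$.
\end{theorem}

We convert the length of a shortest word into an order of vanishing.

\begin{lemma}[A short program with a valley of high order]\label{lem:Dyck}
There is an absolute constant $k$ such that, for all sufficiently large $n$, some program of length $k$ and order $n$ has a valley of order at least $\frac12\,2^{c_0n^2/\log n}$.
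\end{lemma}
\begin{proof}
Take the automaton of Theorem~\ref{thm:Pierre}. Empty transitions can be removed without adding states, and isolated states can be added to reach exactly $n$. Let $M_i$ and $\bar M_i$ be the $0$--$1$ transition matrices of $a_i$ and $\bar a_i$. Let $u$ and $v$ be the indicator vectors of the initial and final states. Use the inputs $W,X$ and the four outputs
\[
\begin{gathered}
 WN-NW,\qquad (E-e_1e_1^T)We_1e_1^T,\\
 X-E-W\bigl(M_1X\bar M_1X+M_2X\bar M_2X\bigr),\qquad (e_1u^T)X(ve_1^T).
\end{gathered}
\]
The first two are linear in $W$. They vanish exactly when $W$ is scalar, since $We_1=ze_1$ and $WN=NW$ imply $We_i=ze_i$ for all $i$. With $z=W_{11}$, it follows that $\|W-zE\|=\Oc(\|\Fc\|)$.

At $(W,X)=(0,E)$, the third output vanishes and its derivative in $X$ is the identity. For $W=zE$, the implicit function theorem gives an analytic zero $X(z)$ of this output. It also gives $\|X-X(z)\|=\Oc(\|\Fc\|)$ near $(0,E)$.

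The equation for $X(z)$ determines its Taylor coefficients recursively. Every nonempty word of $\mathcal D$ factors uniquely as $a_i\alpha'\bar a_i\alpha''$ with $\alpha',\alpha''\in\mathcal D$. Hence the Taylor series is
\[
 X(z)=\sum_{\alpha\in\mathcal D}z^{|\alpha|/2}M_\alpha,
\]
where $M_\alpha$ is the product of the transition matrices along $\alpha$. The number $u^TM_\alpha v$ counts accepting paths labeled $\alpha$, so no cancellation occurs in $\psi(z)=u^TX(z)v$. The order of $\psi$ at zero is thus half the length of a shortest accepted word of $\mathcal D$.

Let $\yv$ consist of $X-X(z)$ and the entries of $W-zE$ other than $(1,1)$. Then $(\yv,z)$ are analytic coordinates centered at $(0,E)$, and $\|\yv\|=\Oc(\|\Fc\|)$. On $\yv=0$, the only entry of $\Fc$ that can be nonzero is $\psi(z)$. This verifies Definition~\ref{def:valley}.
\end{proof}

\begin{theorem}[Worst-case exponent]\label{thm:main}
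For every $R\ge1$, we have $\kappa^*(R)\le2^{24R^4}$. There are absolute constants $c_1>0$ and $m$ such that, for all sufficiently large $R$,
\[
 \kappa^*(R)\ge2^{c_1R^4/\log R}.
\]
The lower bound is realized by a valley at a root of a sign tensor of size at most $m^2\times R^2\times R^2$.
\end{theorem}
\begin{proof}
\textit{Lower bound.} With $k$ from Lemma~\ref{lem:Dyck}, set
\[
 m=4k+2,\qquad w=\lfloor R/m\rfloor,\qquad n=w^2.
\]
Then $R\ge mw$ and $h\ge(3k+1)w^2-1\ge w$, so \eqref{eq:sizes} holds. Theorem~\ref{thm:local} transfers the valley of Lemma~\ref{lem:Dyck} to a root for $\Sc$. Since $n\ge R^2/(4m^2)$ for $R\ge m$, its order is at least $2^{c_1R^4/\log R}$ for large $R$.

\textit{Upper bound.} Let $\xv^*$ be any root. By \eqref{eq:equiv}, it suffices to bound $\|\theta(\xv)-\theta(\xv^*)\|$ from below. An orthogonal recombination $A_i\mapsto\sum_{i'}O_{ii'}A_{i'}$ acts isometrically on the factors and on the full tensor, and likewise in the other modes. The matrices in each mode span a space of dimension at most $R^2$. After such recombinations, we may therefore assume that all matrices of $\xv^*$ with index greater than $R^2$ vanish.

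Let $\mathcal W$ be the subspace of factor vectors whose matrices with index greater than $2R^2$ vanish. Then $\dim\mathcal W\le6R^4$. Any $\xv$ can be moved into $\mathcal W$ by orthogonal recombinations of the indices greater than $R^2$. These fix $\xv^*$ and $\theta(\xv^*)$. Hence they preserve the residual norm, the distance to $\xv^*$, and the distance to the root set. It is thus enough to consider $\xv\in\mathcal W$.

Apply Theorem~\ref{thm:KS} to the cubic map $\theta-\theta(\xv^*)$ on $\mathcal W$. Since $\dist(\xv,\Xs)\le\dist(\xv,\Xs\cap\mathcal W)$, we obtain $\kappa(\xv^*)\le3\cdot15^{6R^4-1}\le2^{24R^4}$.
\end{proof}

The upper bound is independent of the mode sizes and uses full observation. The lower bound also applies to the completion model of \cite{CYZ26}, which contains full observation as a special case.

\subsection{Failure at every root}

Theorem~\ref{thm:main} exhibits one bad root. It does not exclude better roots of the same tensor, or a smaller triple rank. The next theorem excludes both, at the price of a smaller exponent.

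\begin{theorem}[A unique decomposition with no linear error bound]\label{thm:every}
There is an absolute constant $c_2>0$ such that, for every sufficiently large $R$, an explicit sign tensor of size at most $R^2\times R^2\times R^2$ has the following properties:
\begin{enumerate}
\item its triple rank is exactly $R$, and its roots form a single gauge orbit;
\item at every root, $\theta-\eta$ has a valley of order $2^{\lfloor c_2R\rfloor}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the inputs $W,X$ and the outputs
\[
 WN-NW-N,\qquad We_1e_1^T,\qquad XW-WX,\qquad (X^2-N^TX)\mathbf 1e_1^T.
\]
The first two are affine in $W$. Their vanishing gives $We_1=0$ and $We_{i+1}=NWe_i+e_{i+1}$ for $i<n$. Their unique common zero is therefore $W_0=\diag(0,1,\ldots,n-1)$, and $\|W-W_0\|=\Oc(\|\Fc\|)$. The entries of $XW_0-W_0X$ are $(j-i)X_{ij}$. On bounded sets, the off-diagonal entries of $X$ are thus also $\Oc(\|\Fc\|)$.

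For $X=\diag(z_1,\ldots,z_n)$, the last output has first column
\[
 (z_1^2-z_2,\ \ldots,\ z_{n-1}^2-z_n,\ z_n^2)^T,
\]
and its other columns vanish. Hence $(W_0,0)$ is the only zero of $\Fc$. In general, put $z_i=X_{ii}$ and $z=z_1$. Let $\yv$ consist of $W-W_0$, the off-diagonal entries of $X$, and the differences $z_{i+1}-z_i^2$. These are analytic coordinates with $\|\yv\|=\Oc(\|\Fc\|)$. On $\yv=0$, the only remaining entry of $\Fc$ is $z^{2^n}$, so $\Fc$ has a valley of order $2^n$.

The length $k$ of this program is an absolute constant. Take $w=1$, $m=R$, and $n=\lfloor c_2R\rfloor$, where $c_2=1/[2(\sigma+3)(k+1)]$ and $\sigma=(4k+1)^2$. For large $R$, Theorem~\ref{thm:global} applies and gives the first assertion. Theorem~\ref{thm:local} gives the second.
\end{proof}

\section{Lower bounds for the LM method}\label{sec:LM}

For $\mu>0$, the exact LM step $\sv_\mu$ at $\xv$ solves $(J^THJ+\mu E)\sv_\mu=-J^TG$. The trust-region method \cite[Algorithm~1]{CYZ26} uses the model
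\[
 \phi(\sv)=G^TJ\sv+\tfrac12\sv^T\bigl(J^TH^{\rm tr}J+\|G\|^\delta E\bigr)\sv,
 \qquad H^{\rm tr}\succeq H.
\]
Each step that it accepts satisfies
\begin{equation}\label{eq:accepted}
 \phi(\sv)<0,\qquad F(\xv+\sv)\le F(\xv),
\end{equation}
regardless of the radius, preconditioner, or inner tolerance.

\begin{theorem}[Slow progress in a valley]\label{thm:LM}
Suppose that $\theta-\eta$ has a valley of order $\kappa\ge2$ at $\xv^*$. There is an analytic curve $\gamma$ with $\gamma(0)=\xv^*$ and $\varepsilon(z):=\dist(\gamma(z),\Xs)\asymp z$ for which the following hold as $z\downarrow0$.
\begin{enumerate}
\item The exact steps at $\gamma(z)$ satisfy
\[
 \inf_{\mu>0}\dist(\gamma(z)+\sv_\mu,\Xs)\ge\Bigl(1-\frac1\kappa-o(1)\Bigr)\varepsilon(z).
\]
\item Fix $1\le\delta<2$. Any iteration that starts at $\gamma(z)$ and whose nonzero steps satisfy \eqref{eq:accepted} needs at least
\[
 c\,\varepsilon(z)^{\,1-\kappa(1-\delta/2)}
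\]
steps to come within distance $\varepsilon(z)/2$ of $\Xs$. The constant $c>0$ may depend on the tensor, the loss, $\xv^*$, and $\delta$, but not on $z$ or the iteration.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\gamma(z)$ have valley coordinates $(0,z,z\omega_0)$. The $\omega$-directions span the tangent space of $\Xs$ at $\xv^*$, so we can choose $\omega_0$ such that $\gamma'(0)$ is orthogonal to that space. Then $\gamma'(0)\ne0$ and
\[
 \varepsilon(z)=(1+o(1))\,z\|\gamma'(0)\|,\qquad \theta(\gamma(z))-\eta=\psi(z)e_\nu.
\]

\textit{Exact steps.} Differentiating the second identity gives $J\gamma'(z)=\psi'(z)e_\nu$. Only component $\nu$ of $G$ is nonzero, and $H^{-1}G=\tilde\psi(z)e_\nu$ with $\tilde\psi=(1+o(1))\psi$. The vector $\bar\sv=-\tilde\psi(z)\gamma'(z)/\psi'(z)$ therefore solves $G+HJ\bar\sv=0$. Since $\psi/\psi'=(1+o(1))z/\kappa$, we have $\|\bar\sv\|=(1+o(1))\varepsilon(z)/\kappa$.

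The step $\sv_\mu$ minimizes $\|H^{-1/2}(G+HJ\sv)\|^2+\mu\|\sv\|^2$. Comparison with $\bar\sv$ gives $\|\sv_\mu\|\le\|\bar\sv\|$ for every $\mu>0$. The triangle inequality proves the first assertion.

\textit{Accepted steps.} The objective does not increase along the iteration, and $\ell$ is coercive. Thus $\theta$ stays in a bounded set that is independent of small $z$. On this set, $H\succeq h_0E$ for some $h_0>0$, and \eqref{eq:equiv} holds uniformly. At every iterate, it follows that
\[
 \|G\|=\Oc(\|G(\gamma(z))\|)=\Oc(\varepsilon(z)^\kappa).
\]
The condition $\phi(\sv)<0$ gives
\[
 \|G\|^\delta\|\sv\|^2<-2G^TJ\sv-h_0\|J\sv\|^2\le\|G\|^2/h_0.
\]
Every step therefore has length $\Oc(\varepsilon(z)^{\kappa(1-\delta/2)})$. Halving the distance requires a total length of at least $\varepsilon(z)/2$, which proves the second assertion.
\end{proof}

The factor $1-1/\kappa$ is the classical rate of Newton's method at a scalar zero of multiplicity $\kappa$. Theorem~\ref{thm:LM} applies with $\kappa\ge2^{c_1R^4/\log R}$ at the root of Theorem~\ref{thm:main}, and with $\kappa=2^{\lfloor c_2R\rfloor}$ at all roots of Theorem~\ref{thm:every}. For the latter tensors, no damping rule gives a quadratic one-step estimate on a neighborhood of any root.

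\section{Conclusion}\label{sec:conclusion}

For fully observed binary tensors, the rank-one error bound of \cite{CYZ26} extends to general $R$ as a H\"older bound whose worst exponent is $2^{R^{4-o(1)}}$. An exponent $2^{\Omega(R)}$ persists when $R$ is the triple rank and the decomposition is unique up to gauge. The quadratic one-step estimate for the LM method therefore cannot be derived from realizability, full observation, and uniqueness alone.

Several questions remain open. Our bounds on $\log\kappa^*(R)$ differ by a factor of order $\log R$, and the gap is larger for exponents that occur at every root. The constructions require large $R$ and do not determine $\kappa^*(2)$. The algorithmic bounds concern specially chosen starting points, and for $\delta=2$ we have proved only the one-step bound.

\end{document}
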